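\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Nh}{\widehat N}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\lb}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}[1]{{\rm d}(#1)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A generic constraint qualification for mathematical programs with equilibrium constraints and nonunique lower level multipliers}
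\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mathematical programs with the equilibrium constraints $a\in\phi(x,y)+\Nh_\Gamma(y)$, $G(x,y)\le b$. Here $\Gamma=g^{-1}(C)$, the set $C$ is closed and convex, and the system $g(y)\in C$ is assumed to be metrically subregular. We introduce a linear independence condition that allows nonunique lower level multipliers and reduces to a rank test for inequality systems. It implies the Abadie constraint qualification and strong stationarity of local minimizers. If the data are $C^\infty$ and $C$ is semialgebraic, or definable, then for almost every $(a,b)$ the condition holds at every feasible point. The mapping $g$ is not perturbed and need not be definable. For lower level inequalities it follows that, for almost every $(a,b)$, each local minimizer is a KKT point of the complementarity reformulation for a suitable multiplier. This conclusion extends to convex lower level constraints that depend on $x$ and satisfy Slater's condition. In contrast, metric subregularity of the equilibrium constraints is not generic: it can fail for a $C^1$-open set of mappings $\phi$. Under the $C^\infty$ hypotheses above it does hold, for almost every $(a,b)$, with every H\"older exponent less than one.
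\end{abstract}

\section{Introduction}

In a mathematical program with equilibrium constraints (MPEC), a decision $x$ is linked to a response $y$ by a variational inequality. Bilevel programs with a convex lower level are the main example. We write the problem as
\begin{align*}
\mbox{(MPEC)}\qquad\min_{x,y}\quad&F(x,y)\\
\mbox{s.t.}\quad&a\in\phi(x,y)+\Nh_\Gamma(y),\qquad G(x,y)\le b,
\end{align*}
where $x\in\R^n$, $y\in\R^m$, and $(a,b)\in\R^m\times\R^p$ is a parameter. Further, $\Nh_\Gamma$ is the regular normal cone to $\Gamma:=\{y\mid g(y)\in C\}$, and $C\subset\R^q$ is closed and convex. In a bilevel program, changing $a$ amounts to adding a linear term to the follower's objective. In the \emph{inequality case} $C=\R^q_-$ one usually introduces multipliers and passes to the program with complementarity constraints
\begin{align*}
\mbox{(MPCC)}\qquad\min_{x,y,\lambda}\quad&F(x,y)\\
\mbox{s.t.}\quad&a=\phi(x,y)+\nabla g(y)^T\lambda,\quad 0\le\lambda\perp-g(y)\ge0,\quad G(x,y)\le b.
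\end{align*}

The theory of general complementarity constraints rests on a condition with three properties. The linear independence constraint qualification MPCC-LICQ is a rank test, it makes local minimizers strongly stationary \cite{SchSch}, and it is generic \cite{SchSt}. For (MPEC), however, it requires a unique lower level multiplier. Nonuniqueness is usually a feature of the model $\Gamma$, and no change of $\phi$, $G$ or $F$ removes it. It also causes spurious solutions of (MPCC) \cite{DD} and the failure of weaker qualifications \cite{AHO,GY}.

Gfrerer and Ye \cite{GY} therefore worked with (MPEC) directly. Assuming only metric subregularity of the lower and upper level inequality systems, they gave a point-based sufficient condition for the metric subregularity constraint qualification (MSCQ) of (MPEC). This property yields M-stationarity \cite{YY}. Explicit optimality conditions were derived in \cite{GY2} under an additional 2-nondegeneracy assumption on $g$. The recent second-order theory of \cite{BGYZZ} uses an assumption under which the multiplier is locally unique.

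The work closest to ours is that of Gfrerer and Outrata \cite{GO}, which extends \cite{HOS}. They obtain strong stationarity with nonunique multipliers from MSCQ for (MPEC), combined with a surjectivity condition relative to a subspace of the lineality space of the tangent cone. We borrow this form of condition from them. What we add is a subspace for which the condition is generic, and a proof that MSCQ for (MPEC) can be dropped.

The known genericity theorems for bilevel programs \cite{BS,KYYZ} perturb all data, including the lower level constraints. Even then, lower level LICQ for all $x$ is not generic when these constraints depend on $x$ \cite{DD,JHHZ}. For definable data, Ioffe's Sard theorem \cite{Io} gives generic metric regularity, and a Whitney stratification of $\gph\Nh_\Gamma$ gives an abstract transversality condition; see also \cite{DIL}. These tools do not provide a test in terms of derivatives at a point, and they do not apply to general smooth $g$.

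The goal of this paper is a constraint qualification for (MPEC) that has all three properties of MPCC-LICQ when $\Gamma$ is fixed and degenerate. Suppose that the lower level system satisfies MSCQ. We prove the following.
\begin{itemize}
\item A \emph{simultaneous linear independence constraint qualification} (SLICQ) implies the Abadie condition and strong stationarity with unique upper level multipliers (Theorem~\ref{ThCQ}). In the inequality case it is a rank test, and it makes every local minimizer strongly stationary for (MPCC) at some lower level multiplier (Proposition~\ref{PropRank}, Corollary~\ref{CorKKT}).
\item If $\phi,G,g$ are $C^\infty$ and $C$ is definable in an o-minimal structure, then for almost every $(a,b)$ SLICQ holds at every feasible point (Theorem~\ref{ThGen}). This covers second-order, semidefinite, exponential and copositive cone constraints. In the inequality case $\phi,G\in C^{n+1}$ and $g\in C^{n+2}$ suffice, and the optimality condition extends to jointly subregular systems $g(x,y)\le0$ at points where a multiplier exists (Corollary~\ref{CorMov}).
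\item MSCQ for (MPEC) is not generic, even when $\Gamma$ is given by two convex $C^\infty$ inequalities with a Slater point (Theorem~\ref{ThFail}). So the genericity theorem cannot be reached through any sufficient condition for MSCQ. For $C^\infty$ data and definable $C$, subregularity of every order less than one is generic (Theorem~\ref{ThHol}).
\end{itemize}
No formula for the tangent cone to $\gph\Nh_\Gamma$ is needed for Theorems~\ref{ThCQ} and~\ref{ThGen}. We use instead that a vector which is symplectically orthogonal to this cone leaves it invariant under translation.

Section 2 collects the tools. Section 3 contains the negative results. SLICQ is introduced in Section 4 and shown to be generic in Section 5. Section 6 treats H\"older subregularity.

Norms are Euclidean, $\B(z;r)$ is a closed ball, and $\dist{z,S}$ is the distance from $z$ to $S$. We write $S^\circ$, $S^\perp$ and $\co S$ for the polar cone, the orthogonal complement and the convex hull. An index set used as a subscript selects components. ``Almost every'' refers to Lebesgue measure. Unless more is required, $F,\phi,G$ are $C^1$ and $g$ is $C^2$.

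\section{Basic definitions and auxiliary results}

We denote the contingent cone by $T_S(z)$ and the regular normal cone by $\Nh_S(z)=T_S(z)^\circ$; see \cite{RW}. Put
\[
D:=\gph\Nh_\Gamma,\qquad M(x,y):=\big(\phi(x,y)+\Nh_\Gamma(y)\big)\times\big(G(x,y)+\R^p_+\big).
\]
The feasible set of (MPEC) is $\Omega(a,b):=M^{-1}(a,b)$.

\begin{definition}
A set-valued mapping $S$ is \emph{metrically subregular of order} $\gamma\in(0,1]$ at $(\bar z,\alpha)\in\gph S$ if, for some $\kappa>0$,
\[
\dist{z,S^{-1}(\alpha)}\le\kappa\,\dist{\alpha,S(z)}^\gamma\quad\mbox{for all $z$ near $\bar z$.}
\]
\emph{MSCQ for (MPEC)} at $\bar z\in\Omega(a,b)$ is this property for $S=M$, $\alpha=(a,b)$ and $\gamma=1$. We call $\yb\in\Gamma$ \emph{qualified} if the lower level system satisfies MSCQ, that is, if $g(\cdot)-C$ is metrically subregular of order one at $(\yb,0)$.
\end{definition}

For $(y,y^*)\in D$ let $\Lambda(y,y^*):=\{\lambda\in N_C(g(y))\mid\nabla g(y)^T\lambda=y^*\}$. When a point $(\xb,\yb)\in\Omega(a,b)$ is given, derivatives without arguments are evaluated there, and we write
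\begin{gather*}
\yb^*:=a-\phi(\xb,\yb),\qquad\bar d:=(\yb,\yb^*),\qquad\Lambda:=\Lambda(\bar d),\qquad K:=T_\Gamma(\yb)\cap\{\yb^*\}^\perp,\\
H(\lambda):=\nabla^2(\lambda^Tg)(\yb),\qquad\A:=\{i\mid G_i(\xb,\yb)=b_i\}.
\end{gather*}
In the inequality case, $\E$ is the set of extreme points of $\Lambda$, and
\begin{gather*}
\I:=\{i\mid g_i(\yb)=0\},\qquad\J:=\{i\mid\lambda_i>0\mbox{ for some }\lambda\in\Lambda\},\\
\Lambda(v):=\operatorname{arg\,max}\{v^TH(\lambda)v\mid\lambda\in\Lambda\}.
\end{gather*}

\begin{theorem}[{\cite[Propositions 4 and 6, Theorems 3 and 4, Lemma 2]{GY}}]\label{ThGY}
Let $\yb$ be qualified.
\begin{enumerate}
\item[(i)] There are a closed ball $V$ around $\yb$ and $\kappa>0$ such that $\dist{y,\Gamma}\le\kappa\,\dist{g(y),C}$ on $V$. For $y\in\Gamma\cap V$ one has $\Nh_\Gamma(y)=\nabla g(y)^TN_C(g(y))$, and every $y^*\in\Nh_\Gamma(y)$ has a multiplier $\lambda\in\Lambda(y,y^*)$ with $\norm\lambda\le\kappa\norm{y^*}$.
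\item[(ii)] In the inequality case, for every $\lambda\in\Lambda$,
\begin{equation}\label{EqK}
K=\{v\mid\nabla g_iv=0\mbox{ if }\lambda_i>0,\ \ \nabla g_iv\le0\mbox{ if }i\in\I\}.
\end{equation}
Moreover $\Lambda(v)\cap\E\ne\emptyset$ for all $v\in K$, and
\begin{equation}\label{EqT}
T_D(\bar d)=\{(v,H(\lambda)v+\nu)\mid v\in K,\ \lambda\in\Lambda(v),\ \nu\in N_K(v)\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{definition}
A point $(\xb,\yb)\in\Omega(a,b)$ is \emph{B-stationary} if $-\nabla F\in\Nh_{\Omega(a,b)}(\xb,\yb)$. A feasible point $(\xb,\yb,\lb)$ of (MPCC) is \emph{strongly stationary} if there are $w\in\R^m$, $\xi\in\R^\I$ and $\eta\in\R^\A_+$ with
\begin{equation}\label{EqS}
\begin{gathered}
\nabla_{(x,y)}\big[F-w^T(\phi+\nabla_yg^T\lb)+\xi^Tg_\I+\eta^TG_\A\big](\xb,\yb)=0,\\
\nabla_yg_iw=0\ \mbox{ if }\lb_i>0,\qquad\nabla_yg_iw\le0\le\xi_i\ \mbox{ if }i\in\I,\ \lb_i=0.
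\end{gathered}
\end{equation}
\end{definition}
Local minimizers are B-stationary. Condition \eqref{EqS} also makes sense when $g$ depends on $x$. It is well known to be equivalent to the KKT conditions of (MPCC) viewed as an ordinary nonlinear program.

Let $\yb$ be qualified, and let $\ell$ be a Lipschitz constant of $\nabla g$ on $V$. If $y\in V$, $y'\in\Gamma\cap V$ and $(c,\lambda)\in\gph N_C$, then $\ip{\lambda,g(y')-c}\le0$, and hence
\begin{equation}\label{EqHypo}
\ip{\nabla g(y)^T\lambda,y'-y}\le\norm\lambda\Big(\norm{g(y)-c}+\frac\ell2\norm{y'-y}^2\Big).
\end{equation}
Fix $\delta>0$ with $\B(\yb;2\delta)\subset V$ and $\ell\kappa\delta\le\frac12$, and let $U$ be the open ball of radius $\delta$ around $\yb$. The next lemma is a standard property of prox-regular sets \cite{PRT}. The one after it is an estimate of Br{\o}ndsted--Rockafellar type.

\begin{lemma}\label{LemProj}
On $U$ the projection $\Pi$ onto $\Gamma$ is single-valued, Lipschitz continuous, and the gradient of a $C^1$ function. If $z\in U$, $y\in\Gamma$, $\norm{z-y}<\delta$ and $z-y\in\Nh_\Gamma(y)$, then $y=\Pi(z)$.
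\end{lemma}
\begin{proof}
Let $(z_1,y_1)$ and $(z_2,y_2)$ satisfy the hypotheses of the last sentence. By Theorem~\ref{ThGY}(i) and \eqref{EqHypo}, $\ip{z_1-y_1,y_2-y_1}\le\frac14\norm{y_2-y_1}^2$, and likewise with the indices exchanged. Adding gives $\norm{y_1-y_2}\le2\norm{z_1-z_2}$. Every nearest point $y$ of a point $z\in U$ satisfies these hypotheses, so only the gradient property remains. The point $\Pi(z)$ is a subgradient at $z$ of the convex function $z\mapsto\sup_{y\in\Gamma}(\ip{z,y}-\frac12\norm y^2)$. A convex function with a continuous selection of subgradients is $C^1$.
\end{proof}

\begin{lemma}\label{LemBR}
For every $R>0$ there is $\kappa_R$ such that
\[
\dist{(y,\nabla g(y)^T\lambda),D}\le\kappa_R\sqrt\eps
\]
whenever $y\in\B(\yb;\delta/4)$, $(c,\lambda)\in\gph N_C$, $\norm\lambda\le R$ and $\norm{g(y)-c}\le\eps\le1$.
\end{lemma}
\begin{proof}
The vectors $y^*:=\nabla g(y)^T\lambda$ in question are bounded. Choose $\tau>0$ such that $\tau\ell R\le\frac12$ and $\tau\norm{y^*}\le\delta/4$ for all of them. Put $y':=\Pi(y+\tau y^*)$. Then $\norm{y+\tau y^*-y'}\le\tau\norm{y^*}+\kappa\eps$. Squaring and using \eqref{EqHypo}, we get
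\[
\norm{y'-y}^2\le2\tau\ip{y^*,y'-y}+O(\eps)\le\tfrac12\norm{y'-y}^2+O(\eps)
\]
with uniform constants. The claim follows because $(y',y^*+(y-y')/\tau)\in D$.
\end{proof}

Finally, \emph{definable} means definable in a fixed o-minimal structure on the real field \cite{DM}. The reader may substitute ``semialgebraic''. We use definable choice, $C^r$ cell decomposition, the monotonicity theorem, dimension theory and uniform finiteness. Cell decomposition has the following consequence. Let $W$ be an open box, and let a definable mapping on $W\times(0,1)$ and a finite definable partition of this set be given. Then there are an open box $W'\subset W$ and $s_0>0$ such that $W'\times(0,s_0)$ lies in one member of the partition and the mapping is $C^1$ there. We refer to this as \emph{shrinking}.

\section{Persistent failure of MPCC-GCQ and of MSCQ}

The Guignard condition MPCC-GCQ requires that the tangent cone to the feasible set of (MPCC) and its linearization, with complementarity retained, have the same polar. A modification of \cite[Example 1]{GY} shows that it can fail at all multipliers for every value of the parameter.

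\begin{example}\label{Ex1}
Let $n=m=3$, $p=0$, $\phi(x,y)=y-x$ and
\[
g(y)=\big(y_3+\tfrac12y_1^2,\ y_3+\tfrac12y_2^2,\ -y_1,\ -y_2\big)\le0.
\]
For any $a$, the point $\yb=0$, $\xb=e_3-a$ is feasible, and $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1,\ \lambda_3=\lambda_4=0\}$. Let $\lambda\in\Lambda$; by symmetry assume $\lambda_1>0$. Feasible points of (MPCC) near $(\xb,\yb,\lambda)$ satisfy $g_1=0\ge g_2$, and hence $y_2\le y_1$. So the functional $y_2-y_1$ is nonpositive on the tangent cone. It is positive on the direction $(e_2+H(\lambda)e_2,\,e_2,\,0)$, which belongs to the linearized cone. Thus MPCC-GCQ fails.
\end{example}

In this example $M$ is metrically regular, because $\nabla_x\phi$ is surjective. One might therefore expect MSCQ for (MPEC) to be generic. It is not.

\begin{theorem}\label{ThFail}
There are convex $C^\infty$ functions $g_1,g_2$ on $\R^4$ with a Slater point such that $\Gamma=\{y\mid g(y)\le0\}$ has the following properties.
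\begin{enumerate}
\item[(i)] Let $n=4$, $\phi(x,y)=y-x$ and $G(x,y)=y_2$. For every $(a,b)$, MSCQ for (MPEC) fails at some feasible point.
\item[(ii)] Let $n=1$, $p=0$ and $\phi_0(x,y)=(x-y_1,\,0,\,-2y_3,\,-1)$. Whenever $\phi-a$ is sufficiently close to $\phi_0$ in the $C^1$ norm on the unit ball, MSCQ for (MPEC) fails at some feasible point.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $y=(s,y_4)$ with $s\in\R^3$. Let $(\nu_j)_{j\ge1}$ be dense in the unit sphere of $\R^3$. Let $\chi_j\in C^\infty(\R)$ be positive on $I_j:=(2^{-j},2^{1-j})$ and zero elsewhere. Put
\[
f(s):=\sum_{j\ge1}\eps_j\chi_j(s_1)\sin(4^j\ip{\nu_j,s}),\qquad g_{1,2}(y):=y_4+\tfrac12\norm s^2\pm f(s).
\]
Here $\eps_j>0$ is so small that the $j$th term and its derivatives up to order $j+1$ have norm at most $2^{-j}$. Then $f$ is $C^\infty$ and $\norm{\nabla^2f}\le1$, so $g_1$ and $g_2$ are convex. All derivatives of $f$ vanish where $s_1=0$, and $-e_4$ is a Slater point.

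Let $y(s):=(s,-\frac12\norm s^2)$. If $f(s)=0$, then
\[
N_\Gamma(y(s))=\{\rho(s+\vartheta\nabla f(s),1)\mid\rho\ge0,\ |\vartheta|\le1\}.
\]
At boundary points with $f(s)\ne0$ the normals have the same form with $|\vartheta|=1$.

Call $\hat s$ a \emph{$j$-kink} if $\hat s_1\in I_j$ and $\sin(4^j\ip{\nu_j,\hat s})=0$. Near a $j$-kink the zero set of $f$ is the plane $\hat s+\nu_j^\perp$, and on this plane $\nabla f$ is a nonzero multiple of $\nu_j$. Hence, near $(y(\hat s),\hat\rho(\hat s,1))$ with $\hat\rho>0$, the set $D$ coincides with
\begin{equation}\label{EqSheet}
\{(y(s),\rho(s+\vartheta\nu_j,1))\mid s\in\hat s+\nu_j^\perp,\ \rho>0,\ \vartheta\in\R\}.
\end{equation}

Next, let $s(t)$ be a $C^1$ curve with $s_1(t)=t$, and let $\nu$ be a unit vector with $\ip{\nu,s'(0)}\ne0$. Along a subsequence with $\nu_j\to\nu$, the oscillation of $4^j\ip{\nu_j,s(t)}$ over $I_j$ tends to infinity. So along a subsequence
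\begin{equation}\label{EqCross}
\nu_j\to\nu\quad\mbox{and}\quad s(t_j)\mbox{ is a $j$-kink for some }t_j\in I_j.
\end{equation}
We denote the orthogonal projections onto $\nu^\perp$ and $\nu_j^\perp$ by $P_\nu$ and $P_j$.

(i) The point $z(s):=(y(s)+(s,1)-a,\,y(s))$ solves the generalized equation whenever $f(s)=0$. Take $s(t)=(t,b,0)$, and suppose that MSCQ holds with constant $\kappa$ at the feasible point $z(s(0))$. Choose $\nu$ with $\ip{\nu,e_1}\ne0$. For large $j$ as in \eqref{EqCross}, put $\hat s:=s(t_j)$ and $d:=P_je_2\ne0$.

For small $\eps>0$ the point $z(\hat s+\eps d)$ has residual $\eps\norm d^2$. By \eqref{EqSheet}, feasible points near $z(\hat s)$ satisfy $\ip{d,s-\hat s}=s_2-b\le0$. So the distance from $z(\hat s+\eps d)$ to the feasible set is at least $\eps\norm d$. It follows that $\kappa\norm{P_je_2}\ge1$. Letting $j\to\infty$ and then $\nu\to e_2$ gives a contradiction.

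(ii) We may take $a=0$. Write $\phi=(\phi',\phi_4)$, and on a fixed small ball around the origin put
\[
\rho(x,s):=-\phi_4(x,y(s))\in[\tfrac12,2],\qquad\Psi(x,s):=s+\phi'(x,y(s))/\rho(x,s).
\]
Then
\begin{equation}\label{EqRes}
\phi(x,y(s))+\rho(x,s)(s+\vartheta\nu_j,1)=\rho(x,s)\,(\Psi(x,s)+\vartheta\nu_j,\,0).
\end{equation}
The mapping $\Psi$ is $C^1$-close to $\Psi_0(x,s)=(x,s_2,-s_3)$. By the implicit function theorem it has a $C^1$ curve of zeros $\zeta(t)=(x(t),s(t))$ with $s_1(t)=t$. The point $(x(0),y(s(0)))$ is feasible. Suppose that MSCQ holds there with constant $\kappa$. Put
\[
A=(A_x,A_s):=\nabla\Psi(\zeta(0)),\qquad T(\nu):=P_\nu\,(A_x,\,A_sP_\nu).
\]

We claim that no $T(\nu)$ has a singular value in $(0,\frac1{2\kappa})$. By continuity we may assume $\ip{\nu,s'(0)}\ne0$. Take a large $j$ as in \eqref{EqCross}, let $\zeta_j:=\zeta(t_j)$, and define $T_j$ like $T(\nu_j)$ with $\nabla\Psi(\zeta_j)$ in place of $A$. Let $\sigma>0$ be a singular value of $T_j$ with unit right singular vector $e$. Then $e\in(\ker T_j)^\perp\subset\R\times\nu_j^\perp$.

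By \eqref{EqSheet} and \eqref{EqRes}, the point $(x,y(s))$ with $(x,s)=\zeta_j+\eps e$ has residual at most $2\norm{P_j\Psi(\zeta_j+\eps e)}=2\sigma\eps+o(\eps)$. Nearby feasible points correspond to $\zeta\in\zeta_j+\R\times\nu_j^\perp$ with $P_j\Psi(\zeta)=0$. These satisfy $\ip{e,\zeta-\zeta_j}=o(\norm{\zeta-\zeta_j})$, so the distance to the feasible set is at least $\eps-o(\eps)$. Hence $\sigma\ge\frac1{2\kappa}$. Since $T_j\to T(\nu)$, the claim follows.

The sphere is connected, so the claim implies that $T(\nu)$ has constant rank. As $A$ is close to $\nabla\Psi_0$, it is surjective, $T(e_1)$ has rank two, and the form $w^TA_sw$ is indefinite on the plane $A_x^\perp$. Choose $w\ne0$ in this plane with $w^TA_sw=0$. Then $A_s^Tw\ne0$, and we put $\nu:=A_s^Tw/\norm{A_s^Tw}$. The vectors $w$ and $\nu$ are orthogonal, and $w^TT(\nu)=\nu^TT(\nu)=0$. So $T(\nu)$ has rank at most one, a contradiction.
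\end{proof}

\section{A simultaneous linear independence condition}

In this section $C$ is an arbitrary closed convex set, $(\xb,\yb)\in\Omega:=\Omega(a,b)$, and $\yb$ is qualified.

\begin{definition}
For $(c,\lambda)\in\gph N_C$, let $\Rg_C(c,\lambda)$ be the set of all $(\xi,\mu)\in\R^q\times\R^q$ with the following property: for every $\eps>0$,
\begin{equation}\label{EqRigid}
|\ip{\lambda',\xi}-\ip{\mu,c'-c}|\le\eps\norm{c'-c}\quad\mbox{for all $(c',\lambda')\in\gph N_C$ near $(c,\lambda)$.}
\end{equation}
\end{definition}
This set is a subspace, and its elements satisfy $\ip{\lambda,\xi}=0$. For $C=\R^q_-$, varying one component of $c$ or $\lambda$ at a time shows that
\begin{equation}\label{EqRpoly}
\Rg_C(c,\lambda)=\{(\xi,\mu)\mid\xi_i=0\mbox{ if }c_i=0,\ \ \mu_i=0\mbox{ if }\lambda_i=0\}.
\end{equation}
Indeed, for the pairs on the right both inner products in \eqref{EqRigid} vanish near $(c,\lambda)$. For the negative semidefinite cone, $\Rg_C(X,Y)$ contains $(WX+XW^T,\,-W^TY-YW)$ for every square matrix $W$. In this case the left side of \eqref{EqRigid} equals $2|\operatorname{tr}((Y-Y')W(X'-X))|$.

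\begin{definition}
For $\lambda\in\Lambda$ put
\[
L_\lambda:=\{(v,\,H(\lambda)v+\nabla g^T\mu+\nu)\mid(\nabla g\,v,\mu)\in\Rg_C(g(\yb),\lambda),\ \nu\in K^\perp\},
\]
and let $L:=\bigcap_{\lambda\in\Lambda}L_\lambda$. Define
\[
\Phi(x,y,y^*):=(\phi(x,y)+y^*,\,G_\A(x,y)).
\]
We say that \emph{SLICQ} holds at $(\xb,\yb)$ if $\nabla\Phi(\xb,\bar d)$ maps $\R^n\times L$ onto $\R^m\times\R^\A$.
\end{definition}

In the inequality case SLICQ says that one direction $(u,v)$ solves the linearized KKT systems of all multipliers at once.

\begin{proposition}\label{PropRank}
In the inequality case, $K^\perp=\operatorname{span}\{\nabla g_i\mid i\in\J\}$ and
\begin{equation}\label{EqLpoly}
L_\lambda=\{(v,v^*)\mid\nabla g_\I v=0,\ v^*-H(\lambda)v\in K^\perp\}.
\end{equation}
If $\lambda^1,\dots,\lambda^N\in\Lambda$ have the same affine hull as $\Lambda$, then $L=\bigcap_jL_{\lambda^j}$. Thus SLICQ holds if and only if, for every $(\alpha,\beta)$, the linear system
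\begin{equation}\label{EqRank}
\begin{gathered}
\nabla\phi\,(u,v)+H(\lambda^j)v+\nabla g_\J^T\mu^j=\alpha\quad(j=1,\dots,N),\\
\nabla g_\I v=0,\qquad\nabla G_\A(u,v)=\beta
\end{gathered}
\end{equation}
has a solution $(u,v,\mu^1,\dots,\mu^N)$.
\end{proposition}
\begin{proof}
By \eqref{EqK}, $\nabla g_\J$ vanishes on $K$. Suppose that $\nabla g_i$ vanishes on $K$ for some $i\in\I\setminus\J$, and take $\lambda\in\Lambda$. By Farkas' lemma, $-\nabla g_i=\nabla g^T\xi$ for some $\xi$ supported in $\I$ with $\xi_k\ge0$ whenever $\lambda_k=0$. Then $\lambda+\eps(\xi+e_i)\in\Lambda$ for small $\eps>0$, which contradicts $i\notin\J$. So some $v\in K$ has $\nabla g_iv<0$ for all $i\in\I\setminus\J$, and $K$ spans $\ker\nabla g_\J$. Now \eqref{EqLpoly} follows from \eqref{EqRpoly}. The remaining statements hold because $H$ is linear.
\end{proof}

The set $\J$ and the points $\lambda^j$ are found by linear programming and Gaussian elimination. Hence, in the inequality case, SLICQ can be decided in polynomial time from rational values and derivatives at the point. If the gradients $\nabla g_i$, $i\in\I$, are independent, then we can take $N=1$, and SLICQ is exactly MPCC-LICQ.

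We return to general $C$. Fix $\tau>0$ with $\tau\norm{\yb^*}<\delta$. By Lemma~\ref{LemProj}, the mapping
\[
\Theta(y,y^*):=\Big(\Pi(z),\frac{z-\Pi(z)}\tau\Big),\qquad z:=y+\tau y^*,
\]
is Lipschitz near $\bar d$, takes its values in $D$, and fixes the points of $D$ near $\bar d$. The following proposition is the main step. It is an elementary relative of the involutivity theorems of microlocal analysis \cite{KS}.

\begin{proposition}\label{PropInv}
Let $\omega\in T_D(\bar d)$. There is a sequence $t_k\downarrow0$ such that
\[
t_k^{-1}\big(\Theta(\bar d+t_k(\omega+l))-\bar d\big)\to\omega+l
\]
uniformly for $l$ in bounded subsets of $L$. In particular, $T_D(\bar d)+L=T_D(\bar d)$.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{EqSympl}
\ip{h^*,v}=\ip{v^*,h}\qquad\mbox{for all }(h,h^*)\in T_D(\bar d)\mbox{ and }(v,v^*)\in L.
\end{equation}
Let $(y_k,y_k^*)=\bar d+t_k(h_k,h_k^*)\in D$, where $t_k\downarrow0$ and $(h_k,h_k^*)\to(h,h^*)$. By Theorem~\ref{ThGY}(i), along a subsequence there are $\lambda_k\in\Lambda(y_k,y_k^*)$ converging to some $\lambda\in\Lambda$. We have $h\in T_\Gamma(\yb)$, and \eqref{EqHypo} gives $\ip{y_k^*,\yb-y_k}\le O(t_k^2)$. Hence $h\in K$.

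Since $(v,v^*)\in L_\lambda$, we can write $v^*=H(\lambda)v+\nabla g^T\mu+\nu$ as in the definition of $L_\lambda$. Using $\ip{\yb^*,v}=\ip{\lambda,\nabla g\,v}=0$ and then \eqref{EqRigid}, we obtain
\begin{align*}
t_k\ip{h_k^*,v}&=\ip{\lambda_k,(\nabla g(y_k)-\nabla g(\yb))v}+\ip{\lambda_k,\nabla g(\yb)v}\\
&=t_k\ip{H(\lambda)v,h}+\ip{\mu,g(y_k)-g(\yb)}+o(t_k)\\
&=t_k\ip{v^*-\nu,h}+o(t_k).
\end{align*}
As $\ip{\nu,h}=0$, this proves \eqref{EqSympl}.

Now choose $t_k\downarrow0$ and $\omega_k\to\omega$ with $\bar d+t_k\omega_k\in D$. The mappings
\[
\Pi_k(\zeta):=t_k^{-1}\big(\Pi(\yb+\tau\yb^*+t_k\zeta)-\yb\big)
\]
are equi-Lipschitz gradients and vanish at $0$. Along a subsequence they converge locally uniformly on $\R^m$ to the gradient of a $C^1$ function $e$. Consequently $t_k^{-1}(\Theta(\bar d+t_k\,\cdot)-\bar d)$ converges locally uniformly to
\[
\Theta_\infty(h,h^*):=\Big(\nabla e(\zeta),\frac{\zeta-\nabla e(\zeta)}\tau\Big),\qquad\zeta:=h+\tau h^*.
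\]
The values of $\Theta_\infty$ lie in $T_D(\bar d)$, and $\Theta_\infty(\omega)=\omega$.

Let $l=(v,v^*)\in L$ and $s:=v+\tau v^*$. Applying \eqref{EqSympl} to the values of $\Theta_\infty$ gives $\ip{\nabla e(\zeta),s}=\ip{\zeta,v}$ for all $\zeta\in\R^m$. Integration from $\zeta$ to $\zeta+s$ yields
\[
e(\zeta+s)-e(\zeta)=\ip{\zeta,v}+\tfrac12\ip{s,v}.
\]
Differentiating in $\zeta$, we get $\nabla e(\zeta+s)=\nabla e(\zeta)+v$. Therefore $\Theta_\infty(\omega+l)=\Theta_\infty(\omega)+l=\omega+l$.
\end{proof}

\begin{theorem}\label{ThCQ}
Let $(\xb,\yb)\in\Omega$, let $\yb$ be qualified, and assume SLICQ. Then the Abadie condition holds:
\begin{equation}\label{EqACQ}
T_\Omega(\xb,\yb)=\{(u,v)\mid(v,-\nabla\phi\,(u,v))\in T_D(\bar d),\ \nabla G_\A(u,v)\le0\}.
\end{equation}
Moreover, $(\xb,\yb)$ is B-stationary if and only if it is strongly stationary for (MPEC), that is,
\begin{equation}\label{EqSMPEC}
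\nabla F+(0,w^*)-\nabla\phi^Tw+\nabla G_\A^T\eta=0\quad\mbox{for some }(w^*,w)\in\Nh_D(\bar d),\ \eta\in\R^\A_+.
\end{equation}
The triple $(w^*,w,\eta)$ is unique.
\end{theorem}
\begin{proof}
The inclusion $\subset$ in \eqref{EqACQ} always holds. Let $(u,v)$ belong to the right side. Put $\omega:=(v,-\nabla\phi\,(u,v))$ and take $t_k$ from Proposition~\ref{PropInv}. By SLICQ, $\nabla\Phi$ has a linear right inverse $(S_1,S_2):\R^m\times\R^\A\to\R^n\times L$. The continuous mappings
\[
\Psi_k(\xi):=\frac{\Phi\big(\xb+t_k(u+S_1\xi),\,\Theta(\bar d+t_k(\omega+S_2\xi))\big)-\Phi(\xb,\bar d)}{t_k}-\nabla\Phi\,(u,\omega)
\]
converge to the identity uniformly on the unit ball. For large $k$, Brouwer's theorem applied to $\xi\mapsto\xi-\Psi_k(\xi)$ gives zeros $\xi_k\to0$ of $\Psi_k$.

Let $(x_k,y_k,y_k^*)$ be the corresponding arguments of $\Phi$. Then $(y_k,y_k^*)\in D$ and
\[
\phi(x_k,y_k)+y_k^*=a,\qquad G_\A(x_k,y_k)=b_\A+t_k\nabla G_\A(u,v)\le b_\A.
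\]
So $(x_k,y_k)\in\Omega$ for large $k$. Since $(x_k,y_k)=(\xb,\yb)+t_k(u,v)+o(t_k)$, this proves \eqref{EqACQ}.

By \eqref{EqACQ}, condition \eqref{EqSMPEC} implies B-stationarity. The converse is the lineality argument of \cite[Theorem 4]{GO}. Let the point be B-stationary. If $(u,v,v^*)\in\R^n\times L$ lies in the kernel of $\nabla\Phi$, then $\pm(u,v)\in T_\Omega(\xb,\yb)$, and so $\nabla F(u,v)=0$. By SLICQ there is therefore a unique $(w,\eta)$ for which the linear functional
\[
\psi(u,v,v^*):=-\nabla F(u,v)+\ip{w,\nabla\phi\,(u,v)+v^*}-\ip{\eta,\nabla G_\A(u,v)}
\]
vanishes on $\R^n\times L$. In particular $\psi(u,v,v^*)=\ip{w^*,v}+\ip{w,v^*}$ for some $w^*$. This is the equation in \eqref{EqSMPEC}.

Let $\omega\in T_D(\bar d)$ and $\beta\in\R^\A_-$. Adding a suitable element of $\R^n\times L$ to $(0,\omega)$ gives a vector $(u,v,v^*)\in\R^n\times T_D(\bar d)$ that $\nabla\Phi$ maps to $(0,\beta)$. Then $(u,v)\in T_\Omega(\xb,\yb)$, so
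\[
\psi(0,\omega)=\psi(u,v,v^*)\le-\ip{\eta,\beta}.
\]
Taking $\omega=0$ gives $\eta\ge0$. Taking $\beta=0$ gives $(w^*,w)\in\Nh_D(\bar d)$.

Finally, $\Nh_D(\bar d)\subset L^\perp$. So for any solution of \eqref{EqSMPEC} the functional $\psi$ vanishes on $\R^n\times L$, and uniqueness follows.
\end{proof}

In the inequality case the result can be stated in terms of the data.

\begin{corollary}\label{CorKKT}
Assume the inequality case and the hypotheses of Theorem~\ref{ThCQ}. Then $(\xb,\yb)$ is B-stationary if and only if there are $w\in K$ and $\eta\in\R^\A_+$ with
\begin{gather*}
\nabla_xF-\nabla_x\phi^Tw+\nabla_xG_\A^T\eta=0,\\
\ip{\nabla_yF-(\nabla_y\phi+H(\lambda))^Tw+\nabla_yG_\A^T\eta,\,v}\ge0\quad\mbox{for all }v\in K,\ \lambda\in\Lambda(v).
\end{gather*}
In this case $(\xb,\yb,\lb)$ is strongly stationary for (MPCC) for some $\lb\in\co\E$.
\end{corollary}
\begin{proof}
By \eqref{EqT}, $(w^*,w)\in\Nh_D(\bar d)$ if and only if $w\in K$ and $\ip{w^*+H(\lambda)w,v}\le0$ for all $v\in K$ and $\lambda\in\Lambda(v)$. For necessity take first $v=0$ and then $\nu=0$ in \eqref{EqT}; for sufficiency use $N_K(v)\subset K^\circ$. This gives the equivalence.

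Since $\Lambda(v)\cap\E\ne\emptyset$, the minimax theorem yields
\[
\min_{\lambda\in\co\E}\ \max_{v\in K,\,\norm v\le1}\ip{w^*+H(\lambda)w,v}=\max_{v\in K,\,\norm v\le1}\ \min_{\lambda\in\co\E}\ip{w^*+H(\lambda)w,v}\le0.
\]
So $w^*+H(\lb)w\in K^\circ$ for some $\lb\in\co\E$. Apply \eqref{EqK} with $\lb$. By Farkas' lemma, $w^*+H(\lb)w=\nabla g_\I^T\xi$ with $\xi_i\ge0$ whenever $\lb_i=0$. Together with $w\in K$ and \eqref{EqSMPEC}, this is \eqref{EqS}.
\end{proof}

\section{Genericity of SLICQ}

For $C^\infty$ data the sets on which given lower level constraints are active can be arbitrary closed sets. We therefore stratify only $\gph N_C$, and we use a form of Sard's theorem that needs no regularity of the zero set. The proof of the first lemma uses the wing technique of stratification theory, cf.\ \cite{Loi}.

Call a $C^r$ submanifold $\Sigma$ of $\R^{2q}$ \emph{admissible} if $\Sigma\subset\gph N_C$ and $T_\Sigma(c,\lambda)\subset\Rg_C(c,\lambda)$ at each of its points.

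\begin{lemma}\label{LemStrat}
If $C$ is closed, convex and definable, then for every integer $r\ge1$ the set $\gph N_C$ is a finite union of admissible $C^r$ manifolds.
\end{lemma}
\begin{proof}
Let $\Sigma\subset\gph N_C$ be a $C^r$ cell of dimension $k\ge1$. The points at which $T_\Sigma\not\subset\Rg_C$ form a definable set. It suffices to show that this set has dimension less than $k$. We can then remove its closure from $\Sigma$, decompose the removed part into cells, and conclude by induction on $k$.

Suppose that the set has dimension $k$. Recall that $\Rg_C$ is a subspace. So there is a definable $C^1$ parametrization $\theta\mapsto(c(\theta),\lambda(\theta))$ of a part of $\Sigma$ by an open box such that one fixed partial derivative, denoted by a dot, satisfies $(\dot c,\dot\lambda)\notin\Rg_C(c,\lambda)$ for every $\theta$. Definable choice gives $\eps(\theta)>0$ and points $(c_s(\theta),\lambda_s(\theta))\in\gph N_C$ that converge to $(c(\theta),\lambda(\theta))$ as $s\downarrow0$ and satisfy
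\begin{equation}\label{EqBad}
|\ip{\lambda_s,\dot c}-\ip{\dot\lambda,c_s-c}|>\eps\norm{c_s-c}.
\end{equation}
After shrinking, these mappings are $C^1$ in $(\theta,s)$, and $c_s-c$ vanishes either everywhere or nowhere. The function $\theta'\mapsto\ip{\lambda_s(\theta),c_s(\theta')}$ is maximal at $\theta'=\theta$. Hence
\begin{equation}\label{EqIso}
\ip{\lambda_s,\dot c_s}=0.
\end{equation}
If $c_s\equiv c$, this contradicts \eqref{EqBad}.

Otherwise, by the monotonicity theorem, $\norm{c_s(\theta)-c(\theta)}$ is strictly increasing for small $s$, and we take it as the new parameter $s$. After shrinking again, $c_s=c+sd_s$ with $\norm{d_s}=1$, and both $d_s$ and $d:=\lim_{s\downarrow0}d_s$ are $C^1$. Convexity gives $\ip{\lambda,d_s}\le0\le\ip{\lambda_s,d_s}$. Thus $\ip{\lambda,d}\equiv0$, and
\begin{equation}\label{EqDer}
\ip{\lambda,\dot d}+\ip{\dot\lambda,d}=0.
\end{equation}
On the other hand, \eqref{EqIso} says that $\ip{\lambda_s,\dot c}=-s\ip{\lambda_s,\dot d_s}$. So \eqref{EqBad} becomes
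\[
|\ip{\lambda_s,\dot d_s}+\ip{\dot\lambda,d_s}|>\eps.
\]
This contradicts \eqref{EqDer} at any $\theta$ where $\dot d_s\to\dot d$.

It remains to find one such $\theta$. Each component of $\dot d_s(\theta)$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. If there were no such $\theta$, we could find a smaller box, an index $i$, a sign and $\eps'>0$ such that $\pm(\dot d_s-\dot d)_i\ge\eps'$ on the box for all $s<\eps'$. Integrating along a segment in the chosen coordinate direction would then contradict the pointwise convergence $d_s\to d$.
\end{proof}

\begin{lemma}\label{LemSard}
Let $O$ be a $C^r$ submanifold of a Euclidean space, $r\ge1$, and let $\Xi:O\to\R^l$ and $\Phi:O\to\R^k$ be $C^r$. Then the following holds for almost every $\alpha\in\R^k$. At every $\zeta\in O$ with
\[
\Xi(\zeta)=0,\qquad\Phi(\zeta)=\alpha,\qquad\dim\ker d\,\Xi(\zeta)<k+r,
\]
the differential $d\Phi(\zeta)$ maps $\ker d\,\Xi(\zeta)$ onto $\R^k$.
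\end{lemma}
\begin{proof}
For $S\subset\{1,\dots,l\}$, let $Z_S$ be the $C^r$ manifold of zeros of $\Xi_S$ at which the differentials $d\,\Xi_i$, $i\in S$, are independent. By Sard's theorem, almost every $\alpha$ is a regular value of $\Phi|_{Z_S}$ for all $S$ with $\dim Z_S<k+r$. Given $\zeta$, let $S$ index a maximal independent subfamily of the $d\,\Xi_i(\zeta)$. Then $\zeta\in Z_S$, and the tangent space of $Z_S$ at $\zeta$ is $\ker d\,\Xi(\zeta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{ThGen}
Assume one of the following:
\begin{enumerate}
\item[(a)] $C$ is closed, convex and definable, and $\phi,G,g$ are $C^\infty$;
\item[(b)] $C=\R^q_-$, the mappings $\phi,G$ are $C^{n+1}$, and $g$ is $C^{n+2}$.
\end{enumerate}
Then, for almost every $(a,b)$, SLICQ holds at every $(\xb,\yb)\in\Omega(a,b)$ for which $\yb$ is qualified. At all these points the conclusions of Theorem~\ref{ThCQ}, and in the inequality case those of Corollary~\ref{CorKKT}, hold for every $C^1$ objective $F$.
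\end{theorem}
\begin{proof}
We first fix an order $r$ and a countable family of admissible $C^r$ manifolds. In case (a), let $r:=n+2m+4mq+1$ and take the family from Lemma~\ref{LemStrat}. In case (b), let $r:=n+1$ and take the sets
\begin{equation}\label{EqSig}
\{(c,\lambda)\mid c_I=0,\ c_i<0\ (i\notin I),\ \lambda_J>0,\ \lambda_i=0\ (i\notin J),\ \lambda_B=\varrho\},
\end{equation}
where $B\subset J\subset I\subset\{1,\dots,q\}$ and $\varrho$ is rational. They are admissible by \eqref{EqRpoly}.

For $\A\subset\{1,\dots,p\}$ and a finite tuple $\Sigma_1,\dots,\Sigma_N$ from the family, apply Lemma~\ref{LemSard} on $O:=\R^{n+2m}\times\Sigma_1\times\dots\times\Sigma_N$ to $\Phi=(\phi(x,y)+y^*,G_\A(x,y))$ and
\[
\Xi\big(x,y,y^*,(c^j,\lambda^j)_{j}\big):=\big(g(y)-c^j,\ \nabla g(y)^T\lambda^j-y^*\big)_{j=1}^N.
\]
There are countably many choices. So for almost every $(a,b)$, the vector $(a,b_\A)$ is exceptional for none of them. Fix such a pair $(a,b)$ and a feasible point $(\xb,\yb)$ with $\yb$ qualified, and let $\A$ be its upper level active set.

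Suppose that $\lambda^1,\dots,\lambda^N\in\Lambda$ satisfy $L=\bigcap_jL_{\lambda^j}$, and that $(g(\yb),\lambda^j)\in\Sigma_j$. Then $\zeta:=(\xb,\bar d,(g(\yb),\lambda^j)_j)$ is a zero of $\Xi$ with $\Phi(\zeta)=(a,b_\A)$. An element $(u,v,v^*,(\xi^j,\mu^j)_j)$ of $\ker d\,\Xi(\zeta)$ satisfies
\begin{equation}\label{EqKer}
\xi^j=\nabla g\,v,\qquad v^*=H(\lambda^j)v+\nabla g^T\mu^j,\qquad(\xi^j,\mu^j)\in T_{\Sigma_j}(g(\yb),\lambda^j)
\end{equation}
for all $j$. By admissibility, $(v,v^*)\in L$. Hence Lemma~\ref{LemSard} gives SLICQ, provided that we can choose the $\lambda^j$ and $\Sigma_j$ with $\dim\ker d\,\Xi(\zeta)<m+r$.

In case (a), $L$ is an intersection of subspaces of $\R^{2m}$, so $N=2m$ of them suffice. Then $\dim O<r$.

In case (b), choose $B\subset\J$ such that the gradients $\nabla g_i$, $i\in\J\setminus B$, form a basis of the span of those with $i\in\J$. The affine hull of $\Lambda$ is parametrized by $\lambda_B$, and the multipliers with $\lambda_\J>0$ form a nonempty relatively open subset of it. So we can choose affinely spanning multipliers $\lambda^j$ with $\lambda^j_\J>0$ and $\lambda^j_B$ rational. By Proposition~\ref{PropRank}, $L=\bigcap_jL_{\lambda^j}$.

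Let $\Sigma_j$ be the set \eqref{EqSig} with $I=\I$, $J=\J$ and $\varrho=\lambda^j_B$. In \eqref{EqKer}, each $\mu^j$ is then supported in $\J\setminus B$, and $\nabla g_{\J\setminus B}\,v=0$. An element of the kernel is determined by $(u,v,\mu^1)$. So the kernel has dimension at most
\[
n+(m-|\J\setminus B|)+|\J\setminus B|=n+m<m+r.\qedhere
\]
\end{proof}

For $n\ge1$ the order $n+1$ required of $\phi$ in (b) cannot be lowered. If $m=1$, $g\equiv-1$ and $p=0$, then SLICQ means $\nabla\phi\ne0$. Whitney \cite{Wh} constructed $C^n$ functions on $\R^{n+1}$ whose critical values fill an interval.

Because $g$ is arbitrary, Theorem~\ref{ThGen} also covers moving sets $\Gamma(x):=\{y\mid g(x,y)\le0\}$. Consider (MPEC) with $\Nh_{\Gamma(x)}(y)$ in place of $\Nh_\Gamma(y)$, and (MPCC) with $g(x,y)$ and $\nabla_yg(x,y)$. A \emph{lower level multiplier} at $(\xb,\yb)$ is a vector $\lambda$ such that $(\xb,\yb,\lambda)$ is feasible for (MPCC). As in \cite{GM}, we use normals to the graph of $\Gamma(\cdot)$.

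\begin{corollary}\label{CorMov}
Let $\phi,G$ be $C^{n+1}$, and let $g:\R^n\times\R^m\to\R^q$ be $C^{n+2}$. For almost every $(a,b)$ the following holds for every $C^1$ objective. Let $(\xb,\yb)$ be a local minimizer at which the system $g(x,y)\le0$ is metrically subregular in the joint variable $(x,y)$, and let $\lambda^0$ be a lower level multiplier. Then there is a lower level multiplier $\lb$ with $\nabla_xg^T\lb=\nabla_xg^T\lambda^0$ such that $(\xb,\yb,\lb)$ is strongly stationary for (MPCC).
\end{corollary}
\begin{proof}
Let $\widetilde\Gamma:=\{(x,y)\mid g(x,y)\le0\}$. Consider the problem with upper level variable $x^*\in\R^n$, lower level variable $(x,y)$, objective $F(x,y)$ and constraints
\[
(\tilde a,a)\in(-x^*,\phi(x,y))+\Nh_{\widetilde\Gamma}(x,y),\qquad G(x,y)\le b.
\]
By Theorem~\ref{ThGen}(b) and Fubini's theorem, for almost every $(a,b)$ there is $\tilde a$ such that $(\tilde a,a,b)$ is not exceptional for this problem.

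The $y$-part of a regular normal to $\widetilde\Gamma$ at $(x,y)$ is a regular normal to $\Gamma(x)$ at $y$. So feasible points of the new problem project to feasible points of the original one. Hence $(\nabla_xg^T\lambda^0-\tilde a,\xb,\yb)$ is a local minimizer of the new problem. Corollary~\ref{CorKKT} gives a multiplier $\lb$ with $\nabla g^T\lb=\nabla g^T\lambda^0$ at which \eqref{EqS} holds for the new problem, with a vector $(\tilde w,w)$ in the role of $w$. The $x^*$-component of \eqref{EqS} reads $\tilde w=0$. The remaining conditions are \eqref{EqS} for the original problem.
\end{proof}

If the functions $g_i(\xb,\cdot)$ are convex and have a Slater point, then joint subregularity holds and $\lambda^0$ exists. Thus, for smooth bilevel programs with a convex lower level satisfying Slater's condition, the KKT conditions of (MPCC) at some multiplier are necessary for local optimality for almost every $(a,b)$. This is so although MPCC-GCQ may fail at all multipliers for every $(a,b)$.

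\section{Generic H\"older subregularity}

We finally show that, for almost every parameter, a failure of MSCQ as in Theorem~\ref{ThFail} costs arbitrarily little in the exponent. We follow Yomdin's method \cite{Yo}: approximate the data by polynomials on small cubes, and use estimates that are uniform in definable families.

\begin{lemma}\label{LemQS}
Let a definable family of compact subsets of a cube in $\R^d\times\R^k$ be given. There is a constant $\kappa_0$ with the following property. For every member $Y$ and every $\sigma\in(0,1)$ there is a set $E\subset\R^k$ of measure at most $\kappa_0\sigma$ such that
\[
\dist{z',\{z\mid(z,\alpha)\in Y\}}\le\frac2\sigma\norm{\alpha'-\alpha}
\]
whenever $\alpha\notin E$, $(z',\alpha')\in Y$ and $\norm{\alpha'-\alpha}\le\sigma$.
\end{lemma}
\begin{proof}
Let $E_0$ be the set of all $\beta$ for which there are $z$ and $(z^*,\beta^*)\in\Nh_Y(z,\beta)$ with $\norm{\beta^*}=1$ and $\norm{z^*}\le\sigma$. Choose such a point $z=s(\beta)$, definably in $\beta$, $\sigma$ and the parameter of the family. Almost every $\beta\in E_0$ has a neighborhood on which $s$ is defined and $C^1$. At such a point $\nabla s(\beta)^Tz^*+\beta^*=0$, so $\sum_{i,j}|\partial_js_i(\beta)|\ge1/\sigma$.

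On each line parallel to a coordinate axis, $E_0$ splits into a uniformly bounded number of points and intervals on which the bounded function $s_i$ is monotone. By Fubini's theorem, the integrals $\int_{E_0}|\partial_js_i|$ are uniformly bounded. Hence $E_0$ has measure $O(\sigma)$. Put $E:=E_0+[-\sigma,\sigma]^k$. If we thicken $E_0$ in one coordinate at a time, uniform finiteness shows that each step adds measure $O(\sigma)$.

Now let $\alpha\notin E$, $(z',\alpha')\in Y$ and $0<\rho:=\norm{\alpha'-\alpha}\le\sigma$. Let $(z,\beta)$ minimize
\[
\norm{\beta-\alpha}+\sigma\sqrt{\norm{z-z'}^2+\rho^2}
\]
over $Y$. Comparison with $(z',\alpha')$ gives $\norm{\beta-\alpha}\le\rho$ and $\norm{z-z'}\le2\rho/\sigma$. If $\beta\ne\alpha$, Fermat's rule shows that $\beta\in E_0$, and so $\alpha\in E$. Hence $\beta=\alpha$.
\end{proof}

\begin{theorem}\label{ThHol}
Let $C$ be closed, convex and definable, and let $\phi,G,g$ be $C^\infty$. For almost every $(a,b)$, the mapping $M$ is metrically subregular of every order $\gamma<1$ at $((\xb,\yb),(a,b))$, for every $(\xb,\yb)\in\Omega(a,b)$ with $\yb$ qualified. The statement is false for $\gamma=1$.
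\end{theorem}
\begin{proof}
The last assertion follows from Theorem~\ref{ThFail}. Write $z=(x,y)$, $\alpha=(a,b)$ and $X:=\gph M\subset\R^N$, where $N:=n+2m+p$.

Around a point of $X$ whose $y$-component is qualified, choose a closed cube $Q$ whose $y$-components lie in the ball of Lemma~\ref{LemBR}. The interiors of countably many such cubes cover all these points. It therefore suffices to fix $Q$ and an integer $r>N+1$, and to prove the claim in the interior of $Q$ for $\gamma:=1-(N+1)/r$. By Theorem~\ref{ThGY}(i), there is $R$ such that every point of $X\cap Q$ has a lower level multiplier of norm at most $R$. In particular, $X\cap Q$ is closed.

\emph{Approximation.} At level $j$, divide $Q$ into $2^{Nj}$ equal closed cubes. On each such cube $Q'$, let $\tilde\phi,\tilde G,\tilde g,\tilde P$ be the Taylor polynomials of degree $2r-1$ of $\phi,G,g,\nabla g$ at its center. Put $\eps_j:=\kappa_12^{-2rj}$. Let $Y(Q')$ consist of the points $(x,y,a,b)\in Q'$ for which there is $(c,\lambda)\in\gph N_C$ with $\norm\lambda\le R$ and
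\[
\norm{\tilde g(y)-c}\le\eps_j,\qquad\norm{\tilde\phi(x,y)+\tilde P(y)^T\lambda-a}\le\eps_j,\qquad\tilde G_i(x,y)\le b_i+\eps_j\ \mbox{ for all }i.
\]
These sets are compact. They belong to one definable family, parametrized by the cube, the tolerance and the coefficients of the polynomials.

If $\kappa_1$ is large enough, then $X\cap Q'\subset Y(Q')$, and the points of $Y(Q')$ satisfy the same inequalities for the original data with tolerance $2\eps_j$. Apply Lemma~\ref{LemBR} and adjust $a$ and $b$, using that $\phi$ and $G$ are locally Lipschitz. This gives $\kappa_2$ such that, with $\rho_j:=\kappa_22^{-rj}$ and for all large $j$,
\begin{equation}\label{EqApprox}
\dist{\zeta,X}<\rho_{j+1}\qquad\mbox{for all }\zeta\in Y(Q').
\end{equation}

\emph{The exceptional set.} Apply Lemma~\ref{LemQS} to all sets $Y(Q')$ of level $j$, with $\sigma_j:=2^{-(N+1)j}$. The union $E_j$ of the exceptional sets has measure at most $\kappa_02^{-j}$. By the Borel--Cantelli lemma, almost every $\alpha$ lies in only finitely many $E_j$. Fix such an $\alpha$. For all large $j$ we have $\alpha\notin E_j$ and $\rho_j\le\sigma_j$.

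\emph{Iteration.} Let $j$ be large, and let $(z_j,\alpha_j)\in X\cap Q$ satisfy $\norm{\alpha_j-\alpha}\le\rho_j$. Lemma~\ref{LemQS} and \eqref{EqApprox} give $(z_{j+1},\alpha_{j+1})\in X$ with
\[
\norm{\alpha_{j+1}-\alpha}\le\rho_{j+1},\qquad\norm{z_{j+1}-z_j}\le2\rho_j/\sigma_j+\rho_{j+1}\le\kappa_3\rho_j^\gamma.
\]
Now let $(\bar z,\alpha)\in X$ lie in the interior of $Q$, and let $(z,\alpha')\in X$ be close to it, with $\alpha'\ne\alpha$. Start the iteration from $(z,\alpha')$ at the level $j$ with $\rho_{j+1}<\norm{\alpha'-\alpha}\le\rho_j$. The bounds on the steps decrease geometrically, so the iterates stay in $Q$. They converge to a point $(z_\infty,\alpha)\in X$ with $\norm{z_\infty-z}\le\kappa_4\norm{\alpha'-\alpha}^\gamma$. For $\alpha'\in M(z)$ bounded away from $\alpha$, the required estimate follows from $\dist{z,M^{-1}(\alpha)}\le\norm{z-\bar z}$.
\end{proof}

\begin{example}[Section 3 revisited]
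In Example~\ref{Ex1} we have $\nabla_x\phi=-{\rm Id}$ and $p=0$. So SLICQ holds at every feasible point for every $a$. By Corollary~\ref{CorKKT}, every local minimizer is strongly stationary for (MPCC) at some multiplier, including at the point where MPCC-GCQ fails for all multipliers.

In Theorem~\ref{ThFail}(i), MSCQ fails at $z(s)$ with $s=(0,b,0)$. At this point $g_1$ and $g_2$ have the same gradient $(s,1)$ and the same Hessian, so $H(\lambda)$ is constant on $\Lambda$. To solve \eqref{EqRank}, take $v\perp(s,1)$ with $v_2=\beta$, put $\mu^j=0$, and solve for $u$. Thus SLICQ holds, and Theorem~\ref{ThCQ} applies at a point where MSCQ fails.

Conversely, in \cite[Example 1]{GY} MSCQ holds but SLICQ does not: there $L=\{0\}\times\R e_3$, and $\R^2\times L$ cannot be mapped onto $\R^3\times\R^2$. So neither condition implies the other, and the criterion of \cite{GY} remains useful at exceptional parameter values.
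\end{example}

\begin{thebibliography}{99}
\small
\bibitem{AHO} L. Adam, R. Henrion and J. V. Outrata, On M-stationarity conditions in MPECs and the associated qualification conditions, Math. Program. 168 (2018).
\bibitem{BGYZZ} M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, arXiv:2604.25044.
\bibitem{BS} G. Bouza Allende and G. Still, Solving bilevel programs with the KKT-approach, Math. Program. 138 (2013).
\bibitem{DD} S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program. 131 (2012).
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016).
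\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, SIAM J. Optim. 29 (2019).
\bibitem{GO} H. Gfrerer and J. V. Outrata, On computation of generalized derivatives of the normal-cone mapping and their applications, Math. Oper. Res. 41 (2016).
\bibitem{GY} H. Gfrerer and J. J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, SIAM J. Optim. 27 (2017); numbering as in arXiv:1611.07891.
\bibitem{GY2} H. Gfrerer and J. J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, Set-Valued Var. Anal. 28 (2020).
\bibitem{HOS} R. Henrion, J. V. Outrata and T. Surowiec, On regular coderivatives in parametric equilibria with non-unique multipliers, Math. Program. 136 (2012).
\bibitem{Io} A. D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007).
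\bibitem{JHHZ} X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.
\bibitem{KS} M. Kashiwara and P. Schapira, Sheaves on Manifolds, Springer, 1990.
\bibitem{KYYZ} R. Ke, W. Yao, J. J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, SIAM J. Optim. 32 (2022).
\bibitem{Loi} T. L. Loi, Verdier and strict Thom stratifications in o-minimal structures, Illinois J. Math. 42 (1998).
\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000).
\bibitem{RW} R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{SchSch} H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. 25 (2000).
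\bibitem{SchSt} S. Scholtes and M. St\"ohr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, Math. Oper. Res. 26 (2001).
\bibitem{Wh} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935).
\bibitem{YY} J. J. Ye and X. Y. Ye, Necessary optimality conditions for optimization problems with variational inequality constraints, Math. Oper. Res. 22 (1997).
\bibitem{Yo} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983).
\end{thebibliography}
\end{document}
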